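# Nonseparable Sample Selection without a Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample selection with a censored selection rule when the outcome and selection equations are unknown functions of unobservables of any dimension. The distribution of potential outcomes is point identified for all units that are selected at some value of the covariates. This requires no exclusion restriction, monotonicity, index structure or identification at infinity. We assume instead that these units are uniformly responsive to the covariates and have smooth response functions. Within a scale of smoothness classes, identification holds if and only if the class is quasi-analytic. If the selection variable is dichotomized, the same assumptions can leave the worst-case bounds sharp. We also give bounds under approximate versions of the assumptions and an estimator that converges at a polynomial rate.

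**JEL-codes:** C14, C21, C24

## 1 Introduction

This paper asks how much of the sample selection problem can be solved by observing a censored selection variable, such as hours of work, in place of a participation indicator. Fernández-Val, van Vuuren and Vella (2018, hereafter FVV) assume that hours are strictly increasing in a scalar unobservable. The conditional rank of hours is then a control function, which identifies local effects. For the entire population they obtain bounds. The width of these bounds is the nonparticipation rate at the most favorable value of the excluded variables, which is also what participation data alone deliver. Moreover, the scalar unobservable requires that the covariates never change the ranking of individuals by desired hours. Control functions generally fail without it (Kasy, 2011).

We show that a censored rule identifies global effects with neither a scalar unobservable nor an excluded variable. Each individual has her own outcome function and her own selection function, and their joint distribution is unspecified. We impose two conditions on those who would participate at some covariate value. Whenever their desired hours are low, some feasible change in the covariates raises them at a rate bounded away from zero. In that low region their response functions are also smooth. The outcome distribution of this whole group is then identified at every covariate value, including values at which most of the group does not participate. Its size is identified too. The only remaining uncertainty concerns people who could never appear in the selected sample.

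We also establish the limits of the result. The smoothness needed is exactly quasi-analyticity. Smoothness alone is not enough: with analytic functions, identification can fail if responsiveness is dropped, or if it is not uniform. Finally, the censored rule is essential. There are populations in which hours give point identification, while participation data give Manski's (1989) worst-case interval, of length arbitrarily close to one. This strongly supports the recommendation of FVV not to dichotomize the selection variable.

Apart from FVV, the closest papers are Gautier and Hoderlein (2015) and Gautier (2020). They allow nonmonotone binary selection through a random coefficients index. They use excluded instruments, together with large support or conditions that permit extrapolation; see also Gaillac and Gautier (2021) on quasi-analytic classes. Fox and Gandhi (2009) identify discrete distributions of heterogeneous functions. Here there is no index or instrument, the covariates are bounded, and the distribution of types can have infinite-dimensional support. Unlike the analytic copula argument of Arellano and Bonhomme (2017), ours imposes no smoothness on the distribution of the unobservables. The propensity score can be constant or discontinuous.

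The paper also relates to work on selection without exclusion restrictions. Honoré and Hu (2020) and Kim and Lee (2025) use a linear outcome equation. With censored rules, Chen, Liu, Zhang and Zhou (2024) parametrize the dependence between the two equations, and Chen, Liu and Zhang (2025) require it to be invariant to a covariate. Fernández-Val and Hong (2025) combine a weaker invariance with an outcome exclusion. We leave this dependence unrestricted. Nor do we need covariate values at which participation is nearly certain, as in Chamberlain (1986) and Heckman (1990).

The proof constructs weights that play the role of those of Horvitz and Thompson (1952), although the individual inclusion probabilities are unknown. It borrows two devices from the theory of Holmgren's uniqueness theorem: sweeping a region by level surfaces (John, 1949), and Ehrenpreis's cutoff functions (Hörmander, 1990, Section 1.4). Related principles appear in Boman and Quinto (1987) and Hörmander (1993). Our argument is self-contained.

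Our assumptions and those of FVV are not nested. Uniform responsiveness is a strict overlap condition, which excludes people who are only barely ever selected. Section 3.4 bounds the error that such people cause. The estimation results establish polynomial rates, but the constants are conservative.

Section 2 presents the model, Section 3 the identification results, and Section 4 estimation and inference. Section 5 concludes. Proofs are in the Appendix.

## 2 Model

Consider

$$Y=g(Z,\varepsilon)\quad\text{if } C>0, \tag{2.1}$$

$$C=\max(h(Z,\eta),0), \tag{2.2}$$

where $Z\in\mathbb R^d$ and $C$ are always observed, and $Y$ is observed when $C>0$. The unobservables $\varepsilon$ and $\eta$ take values in arbitrary measurable spaces and may be dependent. The unknown functions $g$ and $h$ are measurable, and continuous in $z$. Every component of $Z$ may enter both equations.

A *type* is a realization of the pair of functions $(g(\cdot,\varepsilon),h(\cdot,\eta))$, which we abbreviate to $(g(\cdot),h(\cdot))$. A *structure* is a distribution of types together with a distribution of $Z$. In the wage example, $g(z)$ is the offered wage and $h(z)$ is desired hours.

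## 3 Identification of objects of interest

**Assumption 1 (Exogeneity).** $(\varepsilon,\eta)\perp\!\!\!\perp Z$. The support $\mathcal Z$ of $Z$ is compact and convex with nonempty interior, and $Z$ has a density $f$ that is positive on $\mathcal Z$.

**Definition 1 (Ever selected population).** $\mathcal E:=\{\max_{z\in\mathcal Z}h(z,\eta)>0\}$.

We suppose that $P(\mathcal E)>0$. The next two assumptions place no restriction on the never selected. For the ever selected they concern only the *low region*

$$\mathcal L:=\{z\in\operatorname{int}\mathcal Z: h(z)<\delta\},$$

where $\delta>0$ is a constant.

**Assumption 2 (Responsiveness).** Almost surely on $\mathcal E$, for each $z\in\mathcal L$ there is $z'\in\mathcal Z$ with $\nabla h(z)^{\mathrm T}(z'-z)\ge\delta$.

The direction $z'-z$ is unknown and may differ across individuals. The assumption holds if each $h$ is concave with maximum at least $2\delta$, because then $\nabla h(z)^{\mathrm T}(z'-z)\ge h(z')-h(z)$. Examples include random coefficients of either sign, and ideal point rules in which people prefer different work schedules.

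To measure smoothness, fix a nondecreasing sequence $(\lambda_k)$ with $\lambda_1=1$ and $\lambda_{2k}\le2\lambda_k$.

**Assumption 3 (Smoothness).** There is $A\ge1$ such that, almost surely on $\mathcal E$, $h\ge-A$ and the functions $g,h$ are infinitely differentiable on $\mathcal L$, with

$$\max\{|\partial^\alpha g(z)|,|\partial^\alpha h(z)|\}\le (A\lambda_k)^k\,k!,\qquad z\in\mathcal L,\quad |\alpha|=k\ge1. \tag{3.1}$$

The choice $\lambda_k\equiv1$ gives the analytic class. It covers polynomials of bounded degree with bounded random coefficients, and any uniformly bounded family of functions holomorphic on a fixed complex neighborhood of $\mathcal Z$. The choice $\lambda_k=k^s$, $0<s\le1$, gives Gevrey classes. The class is *quasi-analytic* when it satisfies the Denjoy–Carleman condition

$$\sum_{k\ge1}\frac1{k\lambda_k}=\infty. \tag{3.2}$$

Call a type *regular* if it meets the requirements of Assumptions 2 and 3. For an entire function $\varphi$ on $\mathbb C^{2+d}$ and a given type, let $\|\varphi\|$ be the supremum of $|\varphi|$ over the complex points within distance one, coordinatewise, of $\{(g(z),h(z),z):z\in\mathcal Z\}$. Write $|\mathcal Z|$ for the volume of $\mathcal Z$. The following lemma takes the place of a control function.

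**Lemma 1 (Existence of Balancing Weights).** *Suppose (3.2) holds. Fix $A$, $\delta$ and a compact set $\mathcal K\subset\operatorname{int}\mathcal Z$. There are an open set $B$ with $\mathcal K\subset B\subset\mathcal Z$, and bounded functions $W_N(z,c)$, $N\ge1$, that vanish unless $z\in B$ and $c>0$, such that for every regular type and every entire $\varphi$,*

$$\left|\int_B\{W_N(z,h(z))-1\}\,\varphi(g(z),h(z),z)\,dz\right|\le 2^{1-N}|\mathcal Z|\,\|\varphi\|. \tag{3.3}$$

*If $\lambda_k\equiv1$, there is a constant $\Lambda\ge1$ such that $|W_N|\le e^{\Lambda N}$, and (3.3) requires continuous derivatives satisfying (3.1) only up to order $\Lambda N$.*

Thus a single weighting of the participants corrects for selection for all regular types at once.

A special case shows how this can happen. Let $d=2$ and $h(z)=\eta_0-|z-\eta_1|^2$, with $\eta_0\ge2\delta$ and $\{h>0\}\subset\mathcal Z$. The area of $\{h>0\}$ varies across individuals, so the participants are a biased sample. But the annulus $\{0<h<\delta\}$ has area $\pi\delta$ for everyone. With $Z$ uniform, those working short hours are a random sample of types.

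In general no such band exists. We instead take a concave function $b<1$ that vanishes on the boundary of $B$, and consider $S(z)=b(z)e^{2h(z)/\delta}$. Responsiveness ensures that $S$ has no critical point in the low region, for any type. Integrals over its level sets in that region therefore inherit the smoothness of $g$ and $h$. Since $S>1$ implies participation, the weights can move mass step by step from low levels of $S$ to levels that are fully observed.

### 3.1 Local and global effects

**Definition 2 (Structural functions).** The distribution structural function of the ever selected and its local version are

$$G_{\mathcal E}(y,z):=P(g(z,\varepsilon)\le y\mid\mathcal E),\qquad G_{\mathcal E}(y,z,c):=P(g(z,\varepsilon)\le y\mid h(z,\eta)=c,\ \mathcal E).$$

The population $\mathcal E$ does not depend on $z$. Differences across $z$ in the mean or quantiles of $G_{\mathcal E}(\cdot,z)$ are therefore average or quantile treatment effects. For $c<0$, the local function describes the wage offers of nonparticipants at a given distance from participation.

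**Theorem 1 (Identification).** *Fix $\mathcal Z$ and $(\lambda_k)$. Consider the structures that satisfy Assumptions 1–3 for some unknown $A$ and $\delta$.*

*(a) If (3.2) holds, then $P(\mathcal E)$ is identified. So is the joint distribution of $(g(z,\varepsilon),h(z,\eta))$ conditional on $\mathcal E$, for every $z\in\mathcal Z$.*

*(b) If (3.2) fails, there are two observationally equivalent structures with different mean outcomes. They can be chosen with $P(\mathcal E)=1$ and a binary outcome that does not depend on $z$.*

**Remark 1 (Other covariates and exclusion restrictions).** The theorem can be applied conditional on further covariates, including discrete ones, with $\mathcal E$ defined at their given values. If $Z$ is excluded from (2.1), Assumption 3 places no restriction on the outcome.

**Remark 2 (Bunching and top coding).** Above $\delta$, the response functions only need to be continuous. Hours may therefore bunch at a full-time level. If hours are top coded at any $\bar c>0$, the theorem applies to $\min(h,\bar c)$ with $\delta$ replaced by $\min(\delta,\bar c)$. An arbitrarily short interval of observed hours is enough.

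### 3.2 Global effects in the entire population

Let $G(y,z):=P(g(z,\varepsilon)\le y)$.

**Corollary 1 (Sharp Bounds).** *Under Assumptions 1–3 and (3.2), the identified set for $G(y,z)$ is*

$$\big[\,P(\mathcal E)G_{\mathcal E}(y,z),\ \ P(\mathcal E)G_{\mathcal E}(y,z)+1-P(\mathcal E)\,\big].$$

*In particular, $G$ is point identified if and only if $P(\mathcal E)=1$, a condition determined by the distribution of the data.*

Without an excluded variable, the bounds of FVV have width $P(h(z,\eta)\le0)$. The width here is $P(\max_{z'}h(z',\eta)\le0)$. The latter can be zero while the former is close to one at every $z$.

### 3.3 The roles of censoring and responsiveness

The next result holds for every $\mathcal Z$ in Assumption 1. All of its structures have $P(\mathcal E)=1$ and satisfy Assumptions 1 and 3 with $\lambda_k\equiv1$.

**Theorem 2 (Limits to Identification).**

*(a) Binary selection. Let $q_0,q_1>0$ with $q_0+q_1\le1$. For each $\mu\in[q_1,1-q_0]$, there is a structure satisfying Assumption 2 whose outcome is binary, does not depend on $z$, has mean $\mu$, and satisfies*

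$$P(Y=y,\ C>0\mid Z)=q_y\quad\text{a.s.},\qquad y=0,1.$$

*(b) No uniform margin. There are two observationally equivalent structures with opposite, nonzero average treatment effects in which every $h$ is concave. Each type thus satisfies Assumption 2 with its own $\delta$.*

*(c) No responsiveness. There are two observationally equivalent structures with different mean outcomes in which $\max_z h(z)\ge1/2$ for every type and the outcome does not depend on $z$.*

The interval in (a) is the worst-case bound. It remains sharp for a researcher who sees only $1\{C>0\}$, even one who knows all our assumptions, an exclusion restriction, and that $P(\mathcal E)=1$. By Theorem 1, observing $C$ reduces it to a point.

### 3.4 Bounds when the assumptions hold approximately

Fix $\mathcal Z$, $A$, $\delta$, $\underline f>0$ and $z_0\in\operatorname{int}\mathcal Z$. Constants below depend only on these. Consider

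$$\mu_0:=\mathbb E[g(z_0,\varepsilon)1_{\mathcal E}].$$

This is the average structural function when $P(\mathcal E)=1$. Replacing the outcome by one gives $P(\mathcal E)$.

**Definition 3 (Approximate model).** For $\tau\in[0,1]$ and $\bar k\in\{1,2,\dots,\infty\}$, let $\mathcal M(\tau,\bar k)$ contain the structures satisfying Assumption 1, $f\ge\underline f$, $|g|\le A$, and the following condition. Outside a set of types of probability at most $\tau$, each ever selected type satisfies Assumption 2 and $h\ge-A$, and has continuous derivatives obeying (3.1) with $\lambda_k\equiv1$ up to order $\bar k$. These derivative bounds hold on $\mathcal L$ for $h$ and on $\operatorname{int}\mathcal Z$ for $g$.

**Theorem 3 (Width of the Identified Set).** *There are constants $D<\infty$ and $\theta>0$ such that, for all $\tau$ and $\bar k$, every identified set for $\mu_0$ in $\mathcal M(\tau,\bar k)$ has diameter at most*

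$$D\,(\tau^\theta+e^{-\theta\bar k}).$$

The identified set therefore shrinks as a power of the share of exceptional types, and geometrically in the number of bounded derivatives.

## 4 Estimation and inference

We estimate $\mu_0$ by a weighted average over the participants. No model is fitted to the selection equation.

**Condition 1 (Sampling).** The data are $n$ i.i.d. copies of $(Y1\{C>0\},C,Z)$. An estimator $\widehat f\ge\underline f$, independent of these data, satisfies $\mathbb E\int_{\mathcal Z}|\widehat f-f|\le r_n$.

When $Z$ is assigned by a known design, $r_n=0$. Otherwise $\widehat f$ can be computed on a separate part of the sample.

### 4.1 Step 1: Construction of the weights

Compute $W_N$ from formula (A.4), with $\lambda_k\equiv1$ and $\mathcal K=\{z_0\}$. Localize it at $z_0$ using a sinc kernel with Gaussian damping:

$$\omega_N(z,c):=W_N(z,c)K_M(z-z_0),\qquad K_M(u):=\prod_{i=1}^d\frac{\sin(Mu_i)}{\pi u_i}e^{-Mu_i^2},\qquad M:=\frac N{6d}.$$

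Enlarge $\Lambda$ so that $|\omega_N|\le e^{\Lambda N}$.

### 4.2 Step 2: Estimation of global effects

The estimator is

$$\widehat\mu:=\frac1n\sum_{i:\,C_i>0}\frac{\omega_N(Z_i,C_i)\,Y_i}{\widehat f(Z_i)}.$$

### 4.3 Inference

Appendix A.4 gives constants $D_0$ and $\gamma>0$ such that, on $\mathcal M(\tau,\bar k)$ and for $1\le N\le\bar k/\Lambda$,

$$\left|\mathbb E\frac{\omega_N(Z,C)Y}{f(Z)}-\mu_0\right|\le\beta_N:=D_0(e^{-\gamma N}+\tau e^{\Lambda N}). \tag{4.1}$$

Terms with $C=0$ are read as zero. When $\widehat f=f$, Hoeffding's inequality shows that

$$\widehat\mu\pm\Big(\beta_N+A\underline f^{-1}e^{\Lambda N}\sqrt{2\log(2/\alpha)/n}\Big)$$

has coverage at least $1-\alpha$ at every sample size.

### 4.4 Asymptotic theory

**Theorem 4 (Rates of Convergence).**

*(a) Let $t_n:=\tau+r_n+n^{-1/2}$ and $N:=\lfloor\min\{\bar k,\tfrac12\log(1/t_n)\}/\Lambda\rfloor$, with $\widehat\mu:=0$ if $N<1$. There are constants $D<\infty$ and $\theta>0$ such that, for every structure in $\mathcal M(\tau,\bar k)$ under Condition 1,*

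$$\mathbb E|\widehat\mu-\mu_0|\le D\,(t_n^{\theta}+e^{-\theta\bar k}).$$

*In particular, the rate on $\mathcal M(0,\infty)$ is polynomial when $f$ is known.*

*(b) For every $s>0$, there are choices of $\mathcal Z,A,\delta,\underline f$ for which the minimax absolute error risk over $\mathcal M(0,\infty)$ is at least a positive multiple of $n^{-s}$ for large $n$. This holds even with $f$ known, $P(\mathcal E)=1$ and $Z$ excluded from the outcome equation.*

Part (b) shows that the exponent must depend on the constants of the model. We do not claim that the exponent in (a) is optimal.

## 5 Conclusion

A censored selection rule can remove selection bias when no control function is available. Under responsiveness and quasi-analyticity, it identifies the outcome distribution of everyone who could be selected. Quasi-analyticity is the exact smoothness threshold, and the conclusion fails for a binary rule. Optimal exponents and numerically efficient weights remain open.

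## A Proofs of Section 3

### A.1 Lemma 1

*Step 1. An index without critical points.* Let $\Delta$ be the diameter of $\mathcal Z$. Fix an interior point $z_*$ and put $\mathcal Z_t=z_*+(1-t)(\mathcal Z-z_*)$. Choose $t>0$ so small that $\mathcal K\subset\mathcal Z_t$ and $t\Delta A\sqrt d\le\delta/2$.

The set $\mathcal Z_t$ is compact and lies in the open convex set $\operatorname{int}\mathcal Z$. Hence there is a polytope $\{z:a_i(z)\le0\text{ for all }i\}\subset\operatorname{int}\mathcal Z$ whose finitely many affine functions $a_i$ are negative on $\mathcal Z_t$. Set

$$b(z)=1-\sum_i e^{r a_i(z)},\qquad B=\{b>0\},$$

with $r$ so large that $b\ge1/2$ on $\mathcal Z_t$. Then $b$ is entire, concave and less than one, and $\{b\ge0\}$ is a compact subset of $\operatorname{int}\mathcal Z$.

For a regular type, put $S=be^{2h/\delta}$. Take $z\in\mathcal L$ with $b(z)\ge0$. Let $z'$ be as in Assumption 2, and let $z''=z_*+(1-t)(z'-z_*)$. The bound $|\nabla h(z)|\le A\sqrt d$ and the concavity of $b$ give

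$$\nabla h(z)^{\mathrm T}(z''-z)\ge\delta/2,\qquad \nabla b(z)^{\mathrm T}(z''-z)\ge\tfrac12-b(z).$$

Since $\nabla S=e^{2h/\delta}(\nabla b+2b\nabla h/\delta)$, it follows that $\nabla S(z)^{\mathrm T}(z''-z)\ge e^{-2A/\delta}/2$. Therefore

$$|\nabla S|\ge\kappa:=\frac{e^{-2A/\delta}}{2\Delta}\quad\text{on }\mathcal L\cap\{b\ge0\}. \tag{A.1}$$

*Step 2. Cutoff functions.* Let $U_1,U_2,\dots$ be i.i.d. with a $C^\infty$ density $\varrho$ supported on $[-1,1]$. Define

$$\chi_m(c)=P\Big(c\le\frac\delta4+\frac\delta{4m}\sum_{i=1}^mU_i\Big).$$

This function is smooth, equals one for $c\le0$, and equals zero for $c\ge\delta/2$. It is the convolution of an indicator with $m$ rescaled copies of $\varrho$. Differentiating $k$ different factors once each gives

$$|\chi_m^{(k)}|\le(am)^k,\qquad0\le k\le m,\qquad a:=4\|\varrho'\|_{L^1}/\delta. \tag{A.2}$$

*Step 3. Cancellation.* Let $\psi$ be piecewise polynomial, supported on an interval of length $\ell$ in $[0,\infty)$, and orthogonal to all polynomials of degree below $m$. We claim that, for every regular type,

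$$\left|\int_B\psi(S)\chi_m(h)\varphi(g,h,z)\,dz\right|\le|\mathcal Z|\,\|\varphi\|\,\|\psi\|_\infty(\Gamma\lambda_m\ell)^m, \tag{A.3}$$

where $\Gamma$ depends only on $\mathcal Z,b,A,\delta$.

Define

$$\Psi(s)=\int_{-\infty}^s\frac{(s-v)^{m-1}}{(m-1)!}\psi(v)\,dv.$$

The functions $\Psi,\dots,\Psi^{(m-1)}$ vanish outside the supporting interval, by orthogonality, and are Lipschitz. Moreover, $\Psi^{(m)}=\psi$ except at finitely many points, and $|\Psi|\le\|\psi\|_\infty\ell^m/m!$.

On the open set $O=\{z\in\mathcal L:\nabla S\ne0\}$, put

$$V=\nabla S/|\nabla S|^2,\qquad u_0=\chi_m(h)\varphi(g,h,z),\qquad u_{i+1}=-\operatorname{div}(u_iV).$$

For $i<m$, the field $\Psi^{(m-1-i)}(S)u_iV$ is locally Lipschitz. It vanishes outside $\{b\ge0,\ h\le\delta/2\}$, which is a compact subset of $O$ by (A.1). Its divergence thus integrates to zero. The level sets of $S$ in $O$ are null, so the chain rule applies almost everywhere. Using $V^{\mathrm T}\nabla S=1$ for $i=0,\dots,m-1$ in turn, we obtain

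$$\int_O\psi(S)u_0\,dz=\int_O\Psi(S)u_m\,dz.$$

It remains to bound $u_m(z)$ at a point $z\in\mathcal L\cap\{b\ge0\}$. This value is unchanged if we replace $g,h$ by their Taylor polynomials $\tilde g,\tilde h$ of degree $m+1$ at $z$, and $\chi_m$ by its Taylor polynomial $\tilde\chi$ of degree $m$ at $h(z)$.

Consider the complex polydisc about $z$ of radius $\rho=\rho_0/\lambda_m$, and write $x=2Ad\rho_0$. We have $\lambda_{m+1}\le2\lambda_m$, $\lambda_k\le2k$ and $\sum_{|\alpha|=k}1/\alpha!=d^k/k!$. On this polydisc, (3.1) therefore gives

$$|\tilde g-g(z)|,\ |\tilde h-h(z)|\le\sum_{k\ge1}x^k,\qquad |\partial_i\tilde h-\partial_ih(z)|\le2A\sum_{k\ge1}(k+1)^2x^k.$$

Both bounds tend to zero with $\rho_0$, uniformly in $m$, $z$ and the type.

Let $\tilde S=be^{2\tilde h/\delta}$. Its gradient at $\zeta$ is a fixed entire function of $(\zeta,\tilde h(\zeta),\nabla\tilde h(\zeta))$, and $(z,h(z),\nabla h(z))$ lies in a fixed compact set. By (A.1), we can choose constants $\rho_0\le1$ and $V_0$, independent of $m$, $z$ and the type, so that on the polydisc:

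- $|\sum_i(\partial_i\tilde S)^2|\ge\kappa^2/2$;
- the components of the holomorphic field $\nabla\tilde S/\sum_i(\partial_i\tilde S)^2$ are bounded by $V_0$;
- $|\tilde g-g(z)|$ and $|\tilde h-h(z)|$ are at most $\min(1,1/a)$.

By (A.2), $|\tilde\chi(\tilde h)\varphi(\tilde g,\tilde h,\zeta)|\le e^m\|\varphi\|$ there. Apply Cauchy's inequality $m$ times, reducing the radius by $\rho/m$ each time. This yields

$$|u_m(z)|\le(dV_0m/\rho)^me^m\|\varphi\|.$$

Since $m^m/m!\le e^m$, claim (A.3) follows with $\Gamma=e^2dV_0/\rho_0$. Only derivatives of order at most $m+1$ were used.

*Step 4. Moving mass to an adjacent interval.* Let $I$ lie immediately to the left of $I'$, with $|I|\le2|I'|$. For a bounded function $q$ on $I$, there is a polynomial $p$ of degree below $m$ such that $q1_I-p1_{I'}$ is orthogonal to all polynomials of degree below $m$, and

$$\sup_{I'}|p|\le\tfrac12\,20^m\sup_I|q|.$$

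To see this, rescale so that $I'=[-1,1]$ and $I\subset[-5,-1]$. With $P_i$ the Legendre polynomials, take

$$p=\sum_{i<m}\Big(i+\frac12\Big)\Big(\int_IqP_i\Big)P_i.$$

We have $|P_i|\le1$ on $[-1,1]$, and $|P_i(s)|\le(|s|+\sqrt{s^2-1})^i\le10^i$ on $I$. Hence $\sup_{I'}|p|\le(m^2/5)10^m\sup_I|q|$, which implies the stated bound.

*Step 5. The weights.* Put

$$N_j=2^jN,\qquad \ell_j=\frac1{1600\,\Gamma\lambda_{N_j}},\qquad s_0=0,\qquad s_{j+1}=s_j+\ell_j,\qquad I_j=(s_j,s_{j+1}].$$

Then $\ell_{j+1}\le\ell_j\le2\ell_{j+1}$. By Cauchy condensation, (3.2) is equivalent to $\sum_j1/\lambda_{2^j}=\infty$. Since $\lambda_{N_j}\le2N\lambda_{2^j}$, we have $s_j\to\infty$. Let $J$ be the first index with $s_J\ge1$.

Start with $q_0=1$ on $I_0$. Given $q_j$ on $I_j$, obtain $p_{j+1}$ on $I_{j+1}$ from Step 4 with $m=N_j$, and set

$$\psi_j=q_j1_{I_j}-p_{j+1}1_{I_{j+1}},\qquad q_{j+1}=1+p_{j+1}.$$

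By induction, $\sup_{I_j}|q_j|\le20^{N_j-N}$ and $\|\psi_j\|_\infty\le400^{N_j}$. By construction, $\sum_{j<J}\psi_j=1$ on $(0,s_J]$. Define

$$W_N(z,c)=1_B(z)\Big[1-\sum_{j<J}\chi_{N_j}(c)\,\psi_j\big(b(z)e^{2c/\delta}\big)\Big]. \tag{A.4}$$

If $z\in B$ and $c\le0$, every cutoff equals one and $b(z)e^{2c/\delta}\in(0,1)$. Hence $W_N(z,c)=0$.

The support of $\psi_j$ has length at most $2\ell_j$. By (A.3), the left side of (3.3) is at most

$$|\mathcal Z|\,\|\varphi\|\sum_{j<J}(800\,\Gamma\lambda_{N_j}\ell_j)^{N_j}=|\mathcal Z|\,\|\varphi\|\sum_{j<J}2^{-N_j}\le2^{1-N}|\mathcal Z|\,\|\varphi\|.$$

If $\lambda_k\equiv1$, then $J$ does not depend on $N$. In that case $|W_N|\le1+J\,400^{2^{J-1}N}$, and only derivatives of order at most $2^{J-1}N+1$ were used. This gives the last assertion. ∎

### A.2 Theorem 1 and Corollary 1

*Part (a).* Take two observationally equivalent structures. Assumptions 2 and 3 remain true when $A$ increases or $\delta$ decreases, so both structures satisfy them with common constants.

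Apply Lemma 1 to $\varphi(y,c,z)=\exp\{i(t_1y+t_2c+t_3^{\mathrm T}z)\}$ with $t$ real. For every type, $\|\varphi\|\le e^{\|t\|_1}$. Never selected types receive zero weight. By independence and Fubini's theorem,

$$\mathbb E\frac{W_N(Z,C)\varphi(Y,C,Z)}{f(Z)}=\mathbb E\Big[1_{\mathcal E}\int_BW_N(z,h(z))\varphi(g(z),h(z),z)\,dz\Big].$$

The left side is the same in both structures. By (3.3), the right side converges to

$$\int_Be^{it_3^{\mathrm T}z}\,\mathbb E\big[1_{\mathcal E}\,e^{it_1g(z)+it_2h(z)}\big]\,dz.$$

The inner expectation is continuous in $z$. By uniqueness of Fourier transforms, it agrees in the two structures on $B\supset\mathcal K$. Since $\mathcal K$ is arbitrary, it agrees on $\operatorname{int}\mathcal Z$, and by continuity on $\mathcal Z$. Setting $t_1=t_2=0$ identifies $P(\mathcal E)$. Dividing by $P(\mathcal E)$ identifies the required characteristic function.

*Part (b).* All our counterexamples depend on one coordinate of $Z$, whose range can be mapped affinely onto any compact interval. It therefore suffices to take $d=1$.

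We use a construction that is needed again in Appendix B. Let $R,\nu>0$, let $\mathcal Z=[-R-1,R+1]$, and let $F$ be a smooth distribution function. Put $v(z)=z+\nu F(z)$. Consider two groups:

$$\begin{aligned}\text{group 0:}&\quad h(z)=1-(z-t)^2,&&t\in[-R-1,R+1],\\ \text{group 1:}&\quad h(z)=1-(v(z)-t)^2,&&t\in[-R-1,R+1+\nu].\end{aligned}$$

On each interval, give $t$ the mass $dt/(4R+4+\nu)$. In the first structure, the outcome is the group label. In the second, it is one minus the label. The two means differ by $\nu/(4R+4+\nu)$.

Given $z$, the quantity being squared ranges over $[z-R-1,z+R+1]$ in group 0. In group 1, this interval is extended by $\nu F(z)$ on the right and by $\nu(1-F(z))$ on the left. Selection occurs when the quantity lies in $(-1,1)$. The right extension meets $(-1,1)$ only if $z<-R$, and the left extension only if $z>R$. The total variation distance between the two observed distributions is therefore at most

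$$\nu\max\{F(-R),\,1-F(R)\}. \tag{A.5}$$

We next check responsiveness. Suppose that $1\le v'\le\bar v$, and that each $t$ in group 1 is within $1/4$ of some $v(z')$ with $z'\in\mathcal Z$. If $h(z)<3/4$, then $|t-v(z)|>1/2$. Thus $z'-z$ has the sign of $t-v(z)$, and $|z'-z|\ge1/(4\bar v)$. It follows that

$$h'(z)(z'-z)=2(t-v(z))v'(z)(z'-z)\ge1/(4\bar v).$$

The same argument applies to group 0. Hence $P(\mathcal E)=1$, and Assumption 2 holds with $\delta=1/(4\bar v)$.

Now suppose (3.2) fails. Choose $w_j=w_0/(j\lambda_j)$ with $\sum_{j\ge1}w_j=1$. Let $F$ be the distribution function of $\sum_{j\ge1}w_jU_j$, with $U_j$ as in Step 2. Then $F(-1)=0$ and $F(1)=1$. Differentiating the first $k$ convolution factors gives

$$|F^{(k)}|\le\prod_{j=1}^k\frac{\|\varrho'\|_{L^1}}{w_j}\le\Big(\frac{\|\varrho'\|_{L^1}\lambda_k}{w_0}\Big)^kk!.$$

Take $R=\nu=1$. Leibniz's rule gives Assumption 3. The function $v$ maps $[-2,2]$ onto $[-2,3]$, so Assumption 2 holds. The distance (A.5) is zero, while the means are $5/9$ and $4/9$.

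*Corollary 1.* The bounds follow from part (a) and the law of total probability. To attain any point between them, give each never selected unit the constant outcome $y$ or $y+1$, independently and with the appropriate probability. This changes neither the observed distribution nor the assumptions. ∎

### A.3 Theorem 2

*(a)* Let $\mathcal Z=[0,1]$ and choose an integer $m\ge1/\min(q_0,q_1)$. For each outcome $y\in\{0,1\}$, give mass $u_y$ to $h\equiv1$, and mass $v_y$ to each of

$$h_k(z)=1-(2mz-2k+1)^2,\qquad k=1,\dots,m.$$

These are concave polynomials with maximum one, so Assumption 2 holds with $\delta=1/2$. Since $h_k>0$ exactly on $((k-1)/m,k/m)$, we have $P(Y=y,C>0\mid Z)=u_y+v_y$ almost surely.

Subject to $u_y+v_y=q_y$, the total mass $u_y+mv_y$ of outcome $y$ can take any value in $[q_y,mq_y]\supset[q_y,1]$. Choose it to be $\mu$ for $y=1$ and $1-\mu$ for $y=0$.

*(b)* Let $\mathcal Z=[-1,1]$, let $t$ be uniform on $(-2,2)$, and put $h(z)=1-(z-t)^2$. Every type is ever selected. Take $g(z)=z-t$ in one structure and $g(z)=t-z$ in the other.

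Given $Z=z$, selection has probability $1/2$, and among the selected $x=z-t$ is uniform on $(-1,1)$. The observed pairs $(x,1-x^2)$ and $(-x,1-x^2)$ have the same distribution. The average structural functions are $z$ and $-z$.

*(c)* Let $\mathcal Z=[0,2\pi]$, let $\xi$ be uniform on the unit sphere in $\mathbb R^3$, and put $x(z)=\xi_1\cos z+\xi_2\sin z$. By Archimedes' theorem, $x(z)$ is uniform on $[-1,1]$ for each $z$.

Give a group of mass $2/5$ the rule $h=1+x$, and a group of mass $3/5$ the rule $h=(1+3x)/2$. Every type has $\max h\ge1/2$. At each $z$, each group contributes density $1/5$ on $(0,2)$ to the distribution of positive hours. Taking the outcome to be the indicator of either group therefore gives the same observed distribution. The means are $2/5$ and $3/5$. ∎

### A.4 Theorem 3

*Step 1. Localization.* Choose $r\le1/2$ such that $Adr\le1/2$ and the cube $Q=z_0+[-r,r]^d$ lies in $B$. Let $H$ be a polynomial in one variable with $|H|\le1$ on the disc $|u|\le r$. We claim that

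$$\left|\int_{-r}^r\frac{\sin(Mu)}{\pi u}e^{-Mu^2}H(u)\,du-H(0)\right|\le e^{-Mr^2}. \tag{A.6}$$

Move the path to the lower semicircle and split the sine into exponentials. Then move the term containing $e^{iMu}$ to the upper semicircle, which contributes the residue $H(0)$. At $u=x+iy$ on the respective semicircles, the exponential factors have modulus $e^{-M(|y|+x^2-y^2)}$. This is at most $e^{-Mr^2}$ because $|y|\le1/2$. Each semicircle thus contributes at most $e^{-Mr^2}/2$, proving (A.6).

Take a nonexceptional ever selected type and $1\le N\le\bar k/\Lambda$. Let $T$ be the Taylor polynomial of $g$ at $z_0$ of degree $N-1$. Then $|g-T|\le(Adr)^N\le2^{-N}$ on $Q$, and $|T|\le A+1$ on the complex polydisc of radius $r$ about $z_0$.

For real $z$, the kernel $K_M(z-z_0)$ is bounded by $M^d$ on $Q$ and by $M^de^{-Mr^2}$ outside $Q$. Apply (A.6) to $T$ in each coordinate in turn, and recall that $M=N/(6d)$. This gives constants $D_1$ and $\gamma_1>0$ with

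$$\left|\int_BK_M(z-z_0)g(z)\,dz-g(z_0)\right|\le D_1e^{-\gamma_1N}.$$

*Step 2. Bias.* Apply Lemma 1 to $\varphi(y,c,z)=yK_M(z-z_0)$. Since $|\sin(Mu)/u|\le Me^{M|\operatorname{Im}u|}$,

$$\|\varphi\|\le(A+1)(Me^{2M})^d\le(A+1)e^{N/2}.$$

As $\log2>1/2$, (3.3) and Step 1 give constants $D_2$ and $\gamma>0$ such that

$$\left|\int_B\omega_N(z,h(z))g(z)\,dz-g(z_0)1_{\mathcal E}\right|\le D_2e^{-\gamma N}$$

for every nonexceptional ever selected type. The left side is zero for never selected types. For exceptional types it is at most $A(|\mathcal Z|e^{\Lambda N}+1)$. Taking expectations proves (4.1).

*Step 3. Choice of $N$.* By (4.1), observationally equivalent structures have values of $\mu_0$ within $2\beta_N$ of each other. Take

$$N=\lfloor\min\{\bar k,\tfrac12\log(1/\tau)\}/\Lambda\rfloor.$$

Then $\tau e^{\Lambda N}\le\tau^{1/2}$ and $e^{-\gamma N}\le e^\gamma(e^{-\gamma\bar k/\Lambda}+\tau^{\gamma/(2\Lambda)})$. The theorem follows with $\theta=\min\{1/2,\gamma/(2\Lambda)\}$. If $N=0$, use $|\mu_0|\le A$ and enlarge $D$. If $\tau=0$ and $\bar k=\infty$, let $N\to\infty$. ∎

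## B Proofs of Section 4

### B.1 Theorem 4(a)

Conditional on $\widehat f$, the summands of $\widehat\mu$ are independent and bounded by $Ae^{\Lambda N}/\underline f$. Replacing $f$ by $\widehat f$ changes their mean by at most $Ae^{\Lambda N}\underline f^{-1}\int|\widehat f-f|$. Together with (4.1), this gives

$$\mathbb E|\widehat\mu-\mu_0|\le\beta_N+A\underline f^{-1}e^{\Lambda N}(r_n+n^{-1/2}).$$

Step 3 of Appendix A.4, with $t_n$ in place of $\tau$, completes the proof. ∎

### B.2 Theorem 4(b)

Use the two-group construction of Appendix A.2 with $Z$ uniform and $\nu\le1/4$. Let $F(z)=\Phi(\sigma z)$, where $\Phi$ is the standard normal distribution function and $\sigma^2=\log(1/\nu)$. On the strip $|\operatorname{Im}z|\le1$,

$$|\nu F'(z)|\le\nu\sigma e^{\sigma^2/2}=\sqrt{\nu\log(1/\nu)}\le1.$$

Cauchy's inequality and Leibniz's rule give (3.1) with $\lambda_k\equiv1$ and a constant $A$ that depends only on $R$. Also $1\le v'\le2$, and every $t$ in group 1 is within $\nu$ of $v(\mathcal Z)$. Both structures therefore belong to $\mathcal M(0,\infty)$ with $\delta=1/8$.

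By (A.5) and the Gaussian tail bound, the observed distributions are within total variation distance $\nu^{1+R^2/2}$. For large $n$, choose $\nu$ so that this equals $1/(2n)$. The distributions of the two samples are then within distance $1/2$.

By Le Cam's two-point argument, every estimator has risk under one of the two structures of at least a quarter of the difference in means. This is

$$\frac{\nu}{4(4R+4+\nu)}\ge\frac{(2n)^{-2/(2+R^2)}}{4(4R+5)}.$$

Choose $R$ with $2/(2+R^2)\le s$. ∎
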